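# SPLITTING BEATS SELECTING: WORST-CASE REGRET OF LEARNING THE DESIGN FOR EXPERIMENTAL SELECTION CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experimental selection correction (ESC) estimates a treatment effect on a primary outcome from $n$ confounded observational records and an experiment that measures only secondary outcomes. Chen et al. (2026) use a pilot to select one set of secondary outcomes and one assignment rule. Their analysis suggests a pilot of order $n^{2/3}$ and an excess variance of order $n^{-1/3}$. We determine how far this can be improved.

We assume bounded outcomes and costs, overlap, conditional variances bounded away from zero, a known experimental covariate distribution, and a budget proportional to $n$. Dividing the main budget equally between two suitably chosen designs then makes the excess variance at most *quadratic* in the Hellinger error of the fitted law, whatever the number of candidates.

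For data with at most $M$ possible values, $32\le M\le n/(\log n)^5$, and no extremely rare cells, we give matching bounds on the worst-case excess of normalized mean squared error over the oracle variance. Its order is $(M/n)^{1/3}$ for procedures that commit to one set after a pilot measuring all outcomes. Its order is $(M/n)^{1/2}$ for arbitrary sequential procedures. The faster rate is attained in two stages, without reusing the pilot. Both lower bounds hold for every estimator.

## 1 INTRODUCTION

Administrative records often contain the outcome a researcher cares about, but their treatment is not randomized. An experiment removes this confounding but may end before that outcome is available. Secondary outcomes recorded in both sources can link the two. Because each costs money to collect, the experimenter must decide which to measure before knowing which is most useful.

**Example 1** (Two early assessments)**.** A school experiment can administer either of two assessments. For each student, an assessment either settles the main determinant of graduation or is inconclusive. The better assessment is the one that is conclusive more often. School records cannot identify it, because students select into treatment. Giving both assessments to the same students compares them accurately, but leaves less money for the main experiment.

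ESC (Athey et al., 2025) identifies the average treatment effect (ATE) in such settings, and Chen & Ritzwoller (2023) give its efficient influence function. Chen et al. (2026) introduce the design problem. Their procedure, EFFICIENTESC, measures all secondary outcomes in a pilot and then runs the candidate design with the smallest estimated variance. They prove that it attains the variance of the best candidate in the limit. Their Remark 1 balances the cost of the pilot against the error of the estimated variance, which gives an excess of order $n^{-1/3}$ in the parametric case.

This leaves open whether a better estimator, reuse of the pilot, or more rounds of adaptation could improve that rate. We show that the obstacle is the commitment to a single set. Our contributions, under the regularity conditions of Assumption 2, are the following.

*First*, we prove a quadratic oracle inequality. From any fitted law in the model we construct an equal split of the budget between two candidates. Its variance exceeds the oracle variance by at most a constant times the squared Hellinger error of the fit. No gap between candidates is needed, and the sample space is arbitrary.

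*Second*, for data with at most $M\le n/(\log n)^5$ possible values and no extremely rare cells, we obtain a two-stage procedure, SPLITESC. It uses a pilot of order $\sqrt{Mn}$ and has regret $O(\sqrt{M/n})$ in normalized mean squared error.

*Third*, we prove matching lower bounds in the same setting, for $M\ge32$. No sequential experiment and estimator has worst-case regret of smaller order than $\sqrt{M/n}$. No procedure that commits to one set after the pilot improves on $(M/n)^{1/3}$, however it uses the data.

**Notation.** For finite measures with densities $f$ and $\tilde f$, the squared Hellinger distance is $H^2=\int(f^{1/2}-\tilde f^{1/2})^2$. We write $[d]=\{1,\dots,d\}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the constant $L$ in Assumption 2 and may change between occurrences.

## 2 RELATED WORK

**Designing experiments that use observational data.** We take the model, the budget convention and the oracle from Chen et al. (2026). The arXiv version of that paper also gives an estimator that reuses the pilot, and our lower bounds apply to it. Kawato (2026) learns recruitment and assignment rules sequentially for the surrogate index and attains an oracle limiting variance. Gupta et al. (2024) divide a budget among data sources and obtain zero asymptotic regret. These oracle guarantees concern the limit, whereas we determine the worst-case rate of approach. That overidentification permits variance reductions is well known; see Chen & Xie (2025) for data combination.

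**Adaptive experimental design.** Hahn et al. (2011) learn assignment probabilities from a first wave. Zhao (2023) analyzes two-stage Neyman allocation with a square-root first stage, and Yamin (2026) studies regret-based rules for two-wave experiments. Li et al. (2024) prove lower bounds for adaptive allocation that cover all estimators. In Neyman allocation the criterion is convex in the assignment probability. Choosing among outcome sets looks more like a bandit problem, where two batches give average regret $n^{-1/3}$ and a growing number of batches is needed to reach $n^{-1/2}$ (Perchet et al., 2016). In ESC, two stages suffice.

**Aggregation.** In regression, selecting one predictor from a dictionary is slower than averaging predictors (Juditsky et al., 2008). Our choice of two designs adapts the star algorithm of Audibert (2007) and the greedy Q-aggregation of Dai et al. (2012). What must be shown for ESC is that the variance saved by splitting between two designs controls the error in comparing them. Our lower bounds combine the van Trees inequality (Gill & Levit, 1995) with Assouad's method (Tsybakov, 2009). The construction uses the advantage of paired over unpaired comparisons, familiar from McNemar (1947).

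## 3 THE ORACLE PROBLEM

### 3.1 PROBLEM SETUP

A unit has covariates $X$, treatment $W\in\{0,1\}$, potential primary outcomes $Y(w)$ and vectors of potential secondary outcomes $S(w)$. Write $Z=(W,X)$, and let $P_*$ denote the population law. We observe $n$ i.i.d. observational records $(Z,S,Y)$ with law $Q$. The target is $\tau=\mathbb E\{Y(1)-Y(0)\}$ in the observational population.

Experimental units have covariate law $P_E^X$, and $r=dQ^X/dP_E^X$. A finite collection $\mathcal A$ lists the sets of secondary outcomes that can be measured. It contains their union $A_P$, and we take $S=S_{A_P}$. An experimental unit measured on $A$ yields $(Z,S_A)$.

**Assumption 1** (Identification; Chen et al., 2026)**.** *Experimental treatment is randomized given $X$. The potential outcomes have the same law given $X$ in both populations. In the observational population, $W\perp\!\!\!\perp Y(w)\mid S_A(w),X$ for all $A\in\mathcal A$ and both $w$.*

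Let $\rho_{w,A}(s,x)=\mathbb P\{W=w\mid S_A(w)=s,X=x\}$ be the latent propensity. Put $g_A=1/\rho_{W,A}(S_A,X)$ and $g=g_{A_P}$. Let $P$ be the measure of total mass two on $(Z,S,Y)$ whose part on $\{W=w\}$ is the law of $(X,S(w),Y(w))$ in the observational population. Under overlap, Assumption 1 gives

$$\int f\,dP=\int fg_A\,dQ\qquad\text{for every bounded }f(Z,S_A,Y).\tag{1}$$

Define

$$\mu_A=\mathbb E_Q(Y\mid Z,S_A),\quad \bar\mu=\mathbb E_P(Y\mid Z),\quad \psi_A=g_A(Y-\mu_A),\quad e_A=\mu_A-\bar\mu .$$

By (1), $\mu_A$ is also the conditional mean under $P$.

### 3.2 THE DESIGN OBJECTIVE

A candidate design $j=(A,\varrho)$ consists of a set $A\in\mathcal A$ and an assignment rule $\varrho\in\mathcal R_A$. Write $\varrho_1=\varrho$ and $\varrho_0=1-\varrho$. The unit costs $c_w(A,x)$ are known, and $\bar c_j=\mathbb E_{P_E^X}\sum_w\varrho_w(X)c_w(A,X)$ is the expected cost per unit.

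With budget $b$, put $h=n/b$ and $u_j(z)=h\bar c_j/\varrho_w(x)$. The design criterion of Chen et al. (2026, equation 3) and its oracle value are

$$F_j=V_X+\int\psi_A^2\,dQ+\int ru_je_A^2\,dP,\qquad F^*=\min_jF_j,\tag{2}$$

where $V_X=\operatorname{Var}_Q\{\bar\mu(1,X)-\bar\mu(0,X)\}$.

### 3.3 EXPERIMENTAL BUDGET AND REGRET

A *procedure* sees the observational records and then recruits experimental units one at a time. For each unit it chooses a set in $\mathcal A$ and any assignment rule, using all earlier data and possibly randomization. It is charged the expected cost of that choice, and its total charge may not exceed $b$. Finally, it reports any function $\hat\tau$ of all the data. Its *regret* at $P_*$ is

$$\operatorname{Reg}_n(P_*)=n\,\mathbb E(\hat\tau-\tau)^2-F^*.\tag{3}$$

A procedure is *committing* if it measures $A_P$ on an initial group of units, then chooses one set and measures it on all remaining units. The size of the initial group may depend on the data. EFFICIENTESC has this form, with or without reuse of the pilot.

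## 4 SPLITESC

### 4.1 LEARNING TWO DESIGNS FROM A PILOT EXPERIMENT

Give half the budget to a candidate $j$ with set $A$, and half to a candidate $k$ with set $B$. In stratum $z$, combine the two ESC estimates with weights $t(z)\in[0,1]$ and $1-t(z)$. Both estimates use the same observational sample, so the normalized variance is

$$F_{jk}(t)=V_X+\int\{t\psi_A+(1-t)\psi_B\}^2dQ+2\int r\{t^2u_je_A^2+(1-t)^2u_ke_B^2\}\,dP.\tag{4}$$

In particular,

$$F_{jk}(1/2)=\frac{F_j+F_k}{2}-\frac14\int(\psi_A-\psi_B)^2dQ.\tag{5}$$

Splitting between dissimilar designs therefore saves variance. Similar designs, as we will show, can be compared accurately.

Given a fitted law $\widetilde P_*$, mark the quantities computed from it with a tilde, and choose

$$\hat j\in\arg\min_j\widetilde F_j,\qquad(\hat k,\hat t)\in\arg\min_{k,t}\Big\{\widetilde F_{\hat jk}(t)+\tfrac12\widetilde F_k\Big\}.\tag{6}$$

The choice $\hat k=\hat j$ is allowed. For each $k$, the best $t(z)$ minimizes a quadratic on $[0,1]$. The rule has no tuning parameter.

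The pilot measures $A_P$ under balanced assignment. Let $\Pi$ denote the law of a pilot record $(Z,S)$. We fit the law by minimum Hellinger distance (Beran, 1977).

### 4.2 MAIN EXPERIMENT AND TREATMENT EFFECT ESTIMATION

For discrete data we use cell averages. Let $\hat p(x)$ be the observational frequency of $x$, and let $\hat\mu_A(z,s)$ be the observational mean of $Y$ in the cell $\{Z=z,S_A=s\}$. Let $\hat m_j(z)$ be the average of $\hat\mu_A(z,S_A)$ over the units with $Z=z$ in the half of the experiment run under $j$. Empty averages are zero. The estimator is

$$\hat\tau=\sum_{z=(w,x)}(2w-1)\,\hat p(x)\big[\hat t(z)\hat m_{\hat j}(z)+\{1-\hat t(z)\}\hat m_{\hat k}(z)\big].\tag{7}$$

**Algorithm 1** SPLITESC

1. **Input:** the observational records, the candidates, the costs, the budget $b$, a pilot size $n_P$, and the class $\mathcal P_n$ of Section 5.2.
2. *Pilot experiment.* Run $n_P$ pilot units, spending a fraction $\lambda$ of the budget. Set aside $n_P$ observational records. Let $\hat\Pi$ and $\hat Q$ be the empirical laws of these two samples.
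3. Choose $\widetilde P_*\in\mathcal P_n$ to minimize $H^2(\hat Q,\widetilde Q)+H^2(\hat\Pi,\widetilde\Pi)$ to within $1/n$. Compute (6).
4. *Main experiment.* Run two independent samples under $\hat j$ and $\hat k$, of sizes $\lfloor(1-\lambda)b/(2\bar c_{\hat j})\rfloor$ and $\lfloor(1-\lambda)b/(2\bar c_{\hat k})\rfloor$.
5. **Output:** (7), computed from the main experiment and the other $n-n_P$ observational records.

## 5 THEORETICAL RESULTS

### 5.1 A QUADRATIC ORACLE INEQUALITY

**Assumption 2.** *For a constant $L\ge2$, and for all $w$ and $A\in\mathcal A$:*

*(i) $|Y(w)|\le L$. The quantities $r$, $h$ and $c_w(A,\cdot)$ lie in $[1/L,L]$. The propensities $\rho_{w,A}$ and the rules in $\mathcal R_A$ lie in $[1/L,1-1/L]$.*

*(ii) $\operatorname{Var}_Q(Y\mid Z,S)\ge1/L$ and $\operatorname{Var}_P(\mu_A\mid Z)\ge1/L$.*

*(iii) $P_E^X$ is known, and $\mathcal R_A$ is compact in $L_2(P_E^X)$.*

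Part (ii) says that the secondary outcomes do not determine the primary outcome, and that every candidate set predicts some of it. Part (iii) idealizes the pool of covariates that Chen et al. (2026) observe before the pilot. Compactness ensures that the minima in (2) and (6) exist. Bounded outcomes, part (ii) and exact knowledge of $P_E^X$ are stronger than their conditions. We do not need their unique optimum or their VC condition.

**Theorem 1** (Quadratic oracle inequality)**.** *Suppose that $P_*$ and $\widetilde P_*$ both satisfy Assumptions 1 and 2. Put $\delta^2=H^2(Q,\widetilde Q)+H^2(\Pi,\widetilde\Pi)$. Then the choice (6), evaluated under $P_*$, satisfies*

$$F_{\hat j\hat k}(\hat t)\le F^*+C\delta^2,\qquad F_{\hat j}\le F^*+C\delta .$$

The constant does not depend on the number of secondary outcomes or of candidate designs. One available fit treats the observational data as unconfounded, and it requires no pilot.

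**Corollary 1** (Design without a pilot)**.** *Under Assumptions 1 and 2, a split design computed from $Q$ alone has variance at most*

$$F^*+C\sum_w\mathbb E\operatorname{Var}\{\rho_{w,A_P}(S(w),X)\mid X\}.$$

Skipping the pilot thus costs at most the square of the strength of selection.

### 5.2 MINIMAX REGRET

**Assumption 3.** *The vector $(Z,S,Y)$ takes values in a known set of at most $M$ points. Each value of $(Z,S)$ has $Q$-probability either zero or at least $(\log n)^2/n$.*

A *problem* specifies this set, the candidates, the costs, $b$ and $P_E^X$. Let $\mathcal P_n$ be the class of laws that satisfy Assumptions 1–3 for that problem.

**Theorem 2** (Upper bounds)**.** *Let $n\ge n_0(L)$ and $M\le n/(\log n)^5$. For every problem:*

*(i) SPLITESC with $n_P=\lceil\sqrt{Mn}\rceil$ has $\sup_{\mathcal P_n}\operatorname{Reg}_n\le C(M/n)^{1/2}$.*

*(ii) The committing procedure that takes $n_P=\lceil M^{1/3}n^{2/3}\rceil$ and spends the whole main budget on $\hat j$ has $\sup_{\mathcal P_n}\operatorname{Reg}_n\le C(M/n)^{1/3}$.*

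**Theorem 3** (Lower bounds)**.** *There are absolute constants $L_0,n_0,c>0$ with the following property. If $L\ge L_0$, $n\ge n_0$ and $32\le M\le n/(\log n)^5$, then there is a problem without covariates in which:*

*(i) Every procedure has $\sup_{\mathcal P_n}\operatorname{Reg}_n\ge c(M/n)^{1/2}$.*

*(ii) Every committing procedure has $\sup_{\mathcal P_n}\operatorname{Reg}_n\ge c(M/n)^{1/3}$.*

*For $M=32$, the problem has two nonconstant secondary outcomes and three candidate sets.*

For fixed $M$, part (ii) shows that the exponent $1/3$ in Remark 1 of Chen et al. (2026) is the best that their protocol can achieve in the worst case. Running a second design in the main experiment raises the exponent to $1/2$. By part (i), neither reuse of the pilot nor further adaptation raises it again.

The construction behind part (i) is Example 1, with assessments that disagree on a fraction of order $a$ of the students. Choosing the wrong one costs order $a$. Finding the better one takes order $a^{-2}$ students if each takes one assessment, and order $a^{-1}$ students if each takes both. When $a$ is a small multiple of $n^{-1/2}$, the first route exceeds the budget and the second costs as much as the mistake.

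**Remark 1.** The hard laws change with $n$ and have nearly tied candidates. Theorem 3 is therefore consistent with the fixed-law limit theorems of Chen et al. (2026). At other laws the regret (3) can be negative, as the next section indicates.

## 6 NUMERICAL ILLUSTRATION

The saving in (5) can be computed from the population values that Chen et al. (2026) report for their simulation. Under their optimal assignment rules, the oracle set $B=\{1,2\}$ has variance $15.254$ and the worst set $A=\{1\}$ has variance $20.120$. The observational components are $6.017$ and $18.453$.

The two sets have the same latent propensity, so $\psi_A-\psi_B$ is a function of $(Z,S_B)$ and is orthogonal to $\psi_B$. Hence $\int(\psi_A-\psi_B)^2dQ=18.453-6.017=12.436$. Identity (5) needs only second moments, and it gives

$$F_{jk}(1/2)=\frac{20.120+15.254}{2}-\frac{12.436}{4}=14.578 .$$

In that simulation, giving half the budget to the worst set yields a smaller asymptotic variance than giving all of it to the best one.

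## 7 DISCUSSION

For discrete data under our regularity conditions, we have determined the worst-case cost of learning an ESC design, with and without commitment to one set. Three questions remain. *First*, the fit in Algorithm 1 is a nonconvex problem, and we make no claim about its computational cost. *Second*, Theorem 1 covers continuous data, but our matching bounds on mean squared error require finite support. *Third*, the upper bounds use the variance floors in Assumption 2(ii), and we do not know the minimax rate without them.

## REFERENCES

Susan Athey, Raj Chetty, and Guido Imbens. The experimental selection correction estimator: Using experiments to remove biases in observational estimates. NBER technical report, 2025.

Jean-Yves Audibert. Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems*, 20, 2007.

Rudolf Beran. Minimum Hellinger distance estimates for parametric models. *The Annals of Statistics*, 5(3):445–463, 1977.

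Chen Chen, Zihan Wang, Xinghao Qiao, and Dong Li. Designing experimental selection correction with multiple secondary outcomes. arXiv:2612.29981, 2026. Simulation values are quoted from Appendix D.1.2 of the conference submission.

Jiafeng Chen and David M. Ritzwoller. Semiparametric estimation of long-term treatment effects. *Journal of Econometrics*, 237(2):105545, 2023.

Xiaohong Chen and Haitian Xie. On local overidentification and efficiency gains in modern causal inference and data combination. arXiv:2510.16683, 2025.

Dong Dai, Philippe Rigollet, and Tong Zhang. Deviation optimal learning using greedy Q-aggregation. *The Annals of Statistics*, 40(3):1878–1905, 2012.

Richard D. Gill and Boris Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

Shantanu Gupta, Zachary C. Lipton, and David Childers. Online data collection for efficient semiparametric inference. arXiv:2411.03195, 2024.

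Jinyong Hahn, Keisuke Hirano, and Dean Karlan. Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics*, 29(1):96–108, 2011.

Anatoli Juditsky, Philippe Rigollet, and Alexandre B. Tsybakov. Learning by mirror averaging. *The Annals of Statistics*, 36(5):2183–2206, 2008.

Kentaro Kawato. Adaptive experiments with observational data: Efficient experimental design and asymptotic time-uniform inference for long-term treatment effects. arXiv:2611.30595, 2026.

Jiachun Li, David Simchi-Levi, and Yunxiao Zhao. Optimal adaptive experimental design for estimating treatment effect. arXiv:2410.05552, 2024.

Quinn McNemar. Note on the sampling error of the difference between correlated proportions or percentages. *Psychometrika*, 12(2):153–157, 1947.

Vianney Perchet, Philippe Rigollet, Sylvain Chassang, and Erik Snowberg. Batched bandit problems. *The Annals of Statistics*, 44(2):660–681, 2016.

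Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Juan C. Yamin. When and how to pilot: Design rules for two-wave experiments. arXiv:2607.16982, 2026.

Jinglong Zhao. Adaptive Neyman allocation. arXiv:2309.08808, 2023.

## APPENDIX

Appendix A proves the oracle inequality, Appendix B the upper bounds, and Appendix C the lower bounds.

## A PROOFS OF THEOREM 1 AND COROLLARY 1

Write $\|\cdot\|$ for the $L_2(Q)$ norm. For both laws, choose versions of the nuisance functions that satisfy the bounds of Assumption 2(i) everywhere. Then $1\le g_A\le L$ and $L^{-2}\le u_j\le L^3$, and every function below is bounded by $C$.

For candidates $j,k$ with sets $A,B$, define

$$\Delta_{jk}=\|g_A-g_B\|+\|\mu_A-\mu_B\|+\|u_j-u_k\|,$$

$$G_{jk}(t)=F_{jk}(t)-\tfrac12(F_j+F_k),\qquad\Gamma_{jk}=-\min_tG_{jk}(t).$$

Their tilde versions use $\widetilde P_*$ and the $L_2(\widetilde Q)$ norm. With $s=t-1/2$, expanding (4) gives

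$$G_{jk}(t)=-\tfrac14\|\psi_A-\psi_B\|^2+\int(s\Phi+s^2\Psi)\,dQ,\tag{A.1}$$

where

$$\Phi=\psi_A^2-\psi_B^2+2gr(u_je_A^2-u_ke_B^2),\qquad\Psi=(\psi_A-\psi_B)^2+2gr(u_je_A^2+u_ke_B^2).$$

**Lemma A.1** (Gain from splitting)**.** *We have $\Gamma_{jk}\ge c\Delta_{jk}^2$. Every minimizer $t$ of $G_{jk}$ satisfies $\|t-1/2\|\le C\Delta_{jk}$.*

*Proof.* Put $D=\|\psi_A-\psi_B\|$. The function $\psi_A-\psi_B$ equals $(g_A-g_B)(Y-\mu_{A_P})$ plus a function of $(Z,S)$. These two parts are orthogonal, so Assumption 2(ii) gives $\|g_A-g_B\|^2\le LD^2$. The identity

$$g_A(\mu_B-\mu_A)=\psi_A-\psi_B-(g_A-g_B)(Y-\mu_B)$$

then gives $\|\mu_A-\mu_B\|\le CD$. Consequently $\Delta_{jk}\le CD+\|u_j-u_k\|$, and

$$\|\Phi-2gre_A^2(u_j-u_k)\|\le CD.$$

Also, $\mathbb E_Q(gre_A^2\mid Z)=r\,\mathbb E_Q(g\mid Z)\operatorname{Var}_P(\mu_A\mid Z)\ge L^{-2}$.

Take $s=-\gamma(u_j-u_k)$, with $\gamma>0$ small enough that $|s|\le1/2$. By (A.1),

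$$G_{jk}(t)\le-\tfrac14D^2-(2L^{-2}\gamma-C\gamma^2)\|u_j-u_k\|^2+C\gamma D\|u_j-u_k\|.$$

The last term is at most $D^2/8+C\gamma^2\|u_j-u_k\|^2$. A sufficiently small $\gamma=\gamma(L)$ proves the first claim.

A minimizer satisfies $G_{jk}(t)\le G_{jk}(1/2)$. Since $\mathbb E_Q(\Psi\mid Z)\ge c$,

$$c\|s\|^2\le\int s^2\Psi\,dQ\le-\int s\Phi\,dQ\le C\|s\|\Delta_{jk}.\qquad\square$$

**Lemma A.2** (Nuisance errors)**.** *Each of $r,\mu_A,g_A,\bar\mu$ differs from its tilde version by at most $C\delta$ in $\|\cdot\|$. For every $f$ with $|f|\le C$,*

$$\Big|\int f\,d(Q-\widetilde Q)\Big|+\Big|\int f\,d(P-\widetilde P)\Big|\le C(\delta\|f\|+\delta^2).\tag{A.2}$$

*Proof.* For finite measures $\nu,\tilde\nu$ at Hellinger distance $H$,

$$\Big|\int f\,d(\nu-\tilde\nu)\Big|\le2H\|f\|_{L_2(\nu)}+\|f\|_\infty H^2,\qquad\big|\|f\|_{L_2(\nu)}-\|f\|_{L_2(\tilde\nu)}\big|\le\|f\|_\infty H.\tag{A.3}$$

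The first inequality follows from $x^2-y^2=2x(x-y)-(x-y)^2$, applied to the root densities, and Cauchy–Schwarz. The second is the triangle inequality. This proves the part of (A.2) concerning $Q$.

The $L_2(P_E^X)$ norm of $\sqrt r-\sqrt{\tilde r}$ equals $H(Q^X,\widetilde Q^X)\le\delta$, so $\|r-\tilde r\|\le C\delta$. The $(Z,S)$-marginals of $P$ and $\widetilde P$ are $2r\Pi$ and $2\tilde r\widetilde\Pi$. By the triangle inequality, their Hellinger distance is at most $\sqrt{2L}\,\delta+\sqrt2\,\delta$. Hence (A.2) holds for functions of $(Z,S)$.

For $f=\mu_A-\tilde\mu_A$, we have $\|f\|^2=\int f(Y-\tilde\mu_A)\,d(Q-\widetilde Q)$. For $f=g_A-\tilde g_A$, identity (1) gives

$$\|f\|^2=\int f\,d(P-\widetilde P)-\int f\tilde g_A\,d(Q-\widetilde Q).$$

In both cases $\|f\|^2\le C(\delta\|f\|+\delta^2)$, so $\|f\|\le C\delta$.

For general $f$, inequality (A.2) now follows from

$$\int f\,d(P-\widetilde P)=\int f(g-\tilde g)\,dQ+\int f\tilde g\,d(Q-\widetilde Q).$$

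Finally, for $f=\bar\mu-\tilde{\bar\mu}$ we have $\|f\|^2\le\int f^2dP=\int f(Y-\tilde{\bar\mu})\,d(P-\widetilde P)$. Applying (A.2) gives $\|f\|\le C\delta$. □

**Lemma A.3** (Error in comparing two designs)**.** *For all $j,k$, and every $t$ with $\|t-1/2\|_{L_2(\widetilde Q)}\le C\widetilde\Delta_{jk}$,*

$$\big|(F_j-F_k)-(\widetilde F_j-\widetilde F_k)\big|+\big|G_{jk}(t)-\widetilde G_{jk}(t)\big|\le C(\delta\widetilde\Delta_{jk}+\delta^2).$$

*Proof.* Define

$$\ell_j=2\tilde g_A(Y-\tilde\mu_A)^2+\tilde ru_j\{(Y-\tilde{\bar\mu})^2-(Y-\tilde\mu_A)^2\}.$$

By (1), the orthogonality of regression residuals, and Lemma A.2,

$$\begin{aligned}\int2\tilde g_A(Y-\tilde\mu_A)^2dP-\int\tilde\psi_A^2dQ&=\int\{g_A^2-(g_A-\tilde g_A)^2\}(Y-\tilde\mu_A)^2dQ\\&=\int\psi_A^2dQ+O(\delta^2).\end{aligned}$$

The $P$-integral of the second term of $\ell_j$ is

$$\int\tilde ru_j\{e_A^2+(\bar\mu-\tilde{\bar\mu})^2-(\mu_A-\tilde\mu_A)^2\}\,dP=\int\tilde ru_je_A^2\,dP+O(\delta^2).$$

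The same calculation under $\widetilde P_*$ is exact and gives $\int\ell_j\,d\widetilde P-\int\tilde\psi_A^2\,d\widetilde Q=\widetilde F_j-\widetilde V_X$. Subtracting the corresponding expressions for $k$,

$$\begin{aligned}(F_j-F_k)-(\widetilde F_j-\widetilde F_k)={}&\int(\ell_j-\ell_k)\,d(P-\widetilde P)-\int(\tilde\psi_A^2-\tilde\psi_B^2)\,d(Q-\widetilde Q)\\&+\int(r-\tilde r)(u_je_A^2-u_ke_B^2)\,dP+O(\delta^2).\end{aligned}$$

By boundedness, (A.3) and Lemma A.2, each of $\ell_j-\ell_k$, $\tilde\psi_A^2-\tilde\psi_B^2$ and $u_je_A^2-u_ke_B^2$ has norm at most $C(\widetilde\Delta_{jk}+\delta)$. Apply (A.2) to the first two integrals and Cauchy–Schwarz to the third. This bounds the first term in the lemma.

For the second term, use (A.1). The norm $\|\psi_A-\psi_B\|$ differs by at most $C\delta$ from its tilde version, which is at most $C\widetilde\Delta_{jk}$. Their squares therefore differ by at most $C(\delta\widetilde\Delta_{jk}+\delta^2)$. The remaining difference is

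$$\int s\{\Phi-\widetilde\Phi+s(\Psi-\widetilde\Psi)\}\,dQ+\int s(\widetilde\Phi+s\widetilde\Psi)\,d(Q-\widetilde Q).$$

By Lemma A.2, its absolute value is at most $C(\delta\|s\|+\delta^2)$. By (A.3), $\|s\|\le C(\widetilde\Delta_{jk}+\delta)$. □

*Proof of Theorem 1.* Write $j=\hat j$ and $k=\hat k$, and let $l$ be an oracle design under $P_*$. After minimizing over $t$, the second objective in (6) equals $\widetilde F_j/2+\widetilde F_k-\widetilde\Gamma_{jk}$. Hence

$$\widetilde F_j\le\widetilde F_l,\qquad\widetilde F_k-\widetilde\Gamma_{jk}\le\widetilde F_l-\widetilde\Gamma_{jl}.$$

These inequalities and Lemma A.1, applied to $\widetilde P_*$, give

$$\begin{aligned}\widetilde F_{jk}(\hat t)-\widetilde F_l&=\tfrac12(\widetilde F_j-\widetilde F_l)+\tfrac12(\widetilde F_k-\widetilde F_l)-\widetilde\Gamma_{jk}\\&\le-\tfrac12(\widetilde\Gamma_{jk}+\widetilde\Gamma_{jl})\le-c(\widetilde\Delta_{jk}^2+\widetilde\Delta_{jl}^2).\end{aligned}$$

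Next, write

$$F_{jk}(\hat t)-F_l=(F_j-F_l)+\tfrac12(F_k-F_j)+G_{jk}(\hat t).$$

By Lemma A.1, $\hat t$ satisfies the condition of Lemma A.3. Applying that lemma to the three terms yields

$$F_{jk}(\hat t)-F_l\le-c(\widetilde\Delta_{jk}^2+\widetilde\Delta_{jl}^2)+C\delta(\widetilde\Delta_{jk}+\widetilde\Delta_{jl})+C\delta^2\le C\delta^2.$$

For the second claim, $\widetilde F_j\le\widetilde F_l$ and Lemma A.3 give $F_j-F_l\le C(\delta\widetilde\Delta_{jl}+\delta^2)\le C\delta$. □

*Proof of Corollary 1.* Let $\widetilde P_*$ have $\widetilde Q=Q$, with $W$ independent of the potential outcomes given $X$. Its latent propensity is $\bar\rho_w(X)=\mathbb E\{\rho_{w,A_P}(S(w),X)\mid X\}$.

Given $Z$, the density of $\widetilde P$ relative to $P$ is $\rho_{w,A_P}/\bar\rho_w\ge1/L$. Thus $\widetilde P_*$ satisfies Assumptions 1 and 2 with $L^2$ in place of $L$. Moreover,

$$\delta^2=\int\Big(1-\sqrt{\rho_{w,A_P}/\bar\rho_w}\Big)^2d\Pi\le C\sum_w\mathbb E\{\rho_{w,A_P}(S(w),X)-\bar\rho_w(X)\}^2.$$

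Apply Theorem 1. □

## B PROOF OF THEOREM 2

For either pilot size, $n_P/n\to0$ uniformly over the stated range of $M$, and $\lambda\le L^2n_P/n$. All samples used in (7) therefore have sizes between $cn$ and $Cn$.

**Lemma B.1** (Risk under a fixed design)**.** *For fixed $(j,k,t)$ and $P_*\in\mathcal P_n$, the estimator (7) satisfies*

$$n\mathbb E(\hat\tau-\tau)^2\le F_{jk}(t)+C\big(n_P/n+\sqrt{M/n}\big).$$

*If $j$ receives the whole main budget and $t\equiv1$, the same holds with $F_j$ in place of $F_{jk}(t)$.*

*Proof.* Consider the half run under $j=(A,\varrho)$, of size $n_j$. Put $t_j(z)=(2w-1)t(z)$, $n'=n-n_P$ and $p(x)=Q(X=x)$. Discard cells of probability zero.

Let $N_x^O$ and $N_{zs}^O$ be the observational counts of $X=x$ and $(Z,S_A)=(z,s)$. Define the experimental counts $N_z^E$ and $N_{zs}^E$ likewise. For any count $N$, let $\dot N$ be $N/\mathbb EN$ clipped to $[1/2,2]$.

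Every count has mean at least $c(\log n)^2$, and there are at most $CM$ counts in both halves together. By Chernoff's bound, no clipping occurs outside an event of probability $Cn^{-3}$. When no clipping occurs,

$$\begin{aligned}\sum_zt_j\{\hat p\,\hat m_j-p\bar\mu\}={}&\sum_zt_j(\hat p-p)\bar\mu+\sum_z\phi_z\frac{t_jr}{n_j\varrho_w}\sum_{\text{exp. units in }z}e_A\\&+\sum_{z,s}\phi_{zs}\frac{t_j}{n'}\sum_{\text{obs. units in }(z,s)}\psi_A,\end{aligned}\tag{B.1}$$

where

$$\phi_z=\frac{\dot N_x^O}{\dot N_z^E},\qquad\phi_{zs}=\frac{\dot N_x^O\dot N_{zs}^E}{\dot N_z^E\dot N_{zs}^O}.$$

Both sides of (B.1) are always bounded by $C$, so the exceptional event contributes at most $Cn^{-3}$ to their mean squared difference.

We next replace every $\phi$ by one. We have

$$N_{zs}^O(\phi_{zs}-1)^2\le C\,\mathbb E(N_{zs}^O)\sum_N(N/\mathbb EN-1)^2,$$

where the sum is over the four counts in $\phi_{zs}$. If $N_{zs}^O\le2\mathbb EN_{zs}^O$, this follows from Lipschitz continuity. Otherwise it follows from boundedness of $\phi_{zs}$ and the inequality $y\le2(y-1)^2$ for $y\ge2$.

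Each of the four counts is binomial with mean at least $c\,\mathbb EN_{zs}^O$. Hence $\mathbb E\{N_{zs}^O(\phi_{zs}-1)^2\}\le C$. In the same way, $\mathbb E\{N_z^E(\phi_z-1)^2\}\le C$.

Condition on the experiment and on the observational values of $(Z,S_A)$. The factors $\phi_{zs}$ are then fixed, while the terms $\psi_A$ are independent, bounded and centered. Replacing $\phi_{zs}$ by one therefore changes (B.1) by at most $CM/n^2$ in mean square. For $\phi_z$, the same argument applies after conditioning on the observational data and the experimental values of $Z$.

Treat the other half identically. We obtain $\mathbb E(\hat\tau-\tau-T)^2\le CM/n^2$, where $T$ is a sum of three independent centered sample means. The observational summand is

$$\bar\mu(1,X)-\bar\mu(0,X)-\tau+(2W-1)\{t\psi_A+(1-t)\psi_B\}.$$

The experimental mean for $j$ has variance $n_j^{-1}\int t^2re_A^2/\varrho_w\,dP$, and the one for $k$ is analogous. Substituting the sample sizes gives $n\mathbb ET^2\le F_{jk}(t)+Cn_P/n$. Minkowski's inequality completes the proof. The single-design case is identical. □

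*Proof of Theorem 2.* Let $\hat\delta^2=H^2(\hat Q,Q)+H^2(\hat\Pi,\Pi)$. Squared Hellinger distance is at most the $\chi^2$ divergence, so $\mathbb E\hat\delta^2\le2M/n_P$. The true law is feasible in step 3 of Algorithm 1. The triangle inequality therefore gives $\delta^2\le4\hat\delta^2+2/n$, and so $\mathbb E\delta^2\le CM/n_P$.

Given the pilot and the records set aside, the design is fixed and Lemma B.1 applies. By Theorem 1, the regrets of the two procedures are at most

$$C\Big(\frac M{n_P}+\frac{n_P}n+\sqrt{\frac Mn}\Big)\qquad\text{and}\qquad C\Big(\sqrt{\frac M{n_P}}+\frac{n_P}n+\sqrt{\frac Mn}\Big),$$

respectively. Substitute the stated pilot sizes. □

## C PROOF OF THEOREM 3

In this appendix, $c$ and $C$ are absolute constants. In particular, they do not depend on the constant $\sigma\in(0,1/2]$, which is chosen at the end.

### C.1 THE HARD FAMILY

Let $d=\lfloor M/32\rfloor$ and $b=n$. Each arm $w$ has a latent vector $(I,T_1,T_2,\xi,\eta)$, with $I\in[d]$, $T_1,T_2\in\{0,1\}$ and $\xi,\eta\in\{-1,1\}$. The outcomes of that arm are

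$$Y(w)=(2w-1)(\xi+\sigma\eta),\qquad S_0(w)=I,\qquad S_{i,k}(w)=\xi T_k\mathbb 1\{I=i\},$$

for $i\in[d]$ and $k\in\{1,2\}$. Thus $T_k=1$ means that assessment $k$ is conclusive. An observational record takes $32d\le M$ values and determines the latent vector of the realized arm.

The candidate sets are

$$A_j=\{0\}\cup\{(i,j_i):i\in[d]\},\qquad j\in\{1,2\}^d,$$

each with cost $1$, and their union $A_P$, with cost $4$. The assignment rules are the constants in $[0.1,0.9]$.

Fix $0<a,\omega\le1/100$ and $a/8\le\kappa\le1/4$. The laws are indexed by $\theta\in\{1,2\}^d$ and $\vartheta=(\beta,\zeta,\alpha_0,(\alpha_{i,k}))\in[-\omega,\omega]^{2d+3}$. We define two laws of the latent vector.

**The law $q$.** The index $I$ is uniform. Independently, $(T_1,T_2)$ equals $(1,1)$ and $(0,0)$ with probability $1/2-\kappa$ each, and takes each other value with probability $\kappa$. Given $I=i$, the mean of $\xi$ is $0$ on $(1,1)$, is $\alpha_0$ on $(0,0)$, and is $\alpha_{i,k}$ when only $T_k=1$. The sign $\eta$ is independent of everything else and has mean $\zeta$.

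**The law $p$.** Draw as under $q$, but give $\xi$ mean $\beta$ on $(1,1)$. Then, if $T_{\theta_I}=0$, change it to $1$ with probability $2a$, independently of everything else.

The likelihood ratio $\Lambda=p/q$ is

$$\Lambda=\begin{cases}1-2a,&T_{\theta_I}=0,\\[1mm]1+\dfrac{2a(1/2-\kappa)(1+\xi\alpha_0)}{\kappa(1+\xi\alpha_{I,\theta_I})},&\text{only }T_{\theta_I}=1,\\[3mm]1+\xi\beta+\dfrac{2a\kappa(1+\xi\alpha_{I,3-\theta_I})}{1/2-\kappa},&T_1=T_2=1.\end{cases}$$

It lies in $[0.9,10]$, so $2p-q$ is a probability law.

In the observational population, let $W$ be a fair coin. Given $W$, draw the latent vector of arm $W$ from $q$, and draw that of the other arm independently from $2p-q$. Each arm then has marginal law $p$. The experimental population has the same law of potential outcomes.

Observational records therefore follow $q$, which does not involve $\theta$. Experimental records follow marginals of $p$, whichever arm is assigned. The target is

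$$\tau=2(\mathbb E_p\xi+\sigma\zeta),\qquad\mathbb E_p\xi=(\tfrac12-\kappa)(\beta+\alpha_0)+\frac\kappa d\sum_{i,k}\alpha_{i,k}.\tag{C.1}$$

For later use, consider a unit measured on $A_j$ with $I=i$. Its assessment is conclusive with probability $\nu_i=\frac12+a\mathbb 1\{j_i=\theta_i\}$. It shows the sign $x$ with probability $\nu_i(1+xm_i)/2$, where

$$\nu_im_i=(\tfrac12-\kappa)\beta+\kappa\alpha_{i,j_i}+2a\mathbb 1\{j_i=\theta_i\}\{(\tfrac12-\kappa)\alpha_0+\kappa\alpha_{i,3-j_i}\}.\tag{C.2}$$

The coefficients on the right sum to $\nu_i$, so $|m_i|\le\omega$.

**Lemma C.1.** *These laws satisfy Assumptions 1 and 2 with $L=\max\{20,2/\sigma^2\}$. Each possible value of $(W,S)$ has $Q$-probability at least $\kappa/(8d)$. Moreover,*

$$F^*/4\le1+\sigma^2-(\mathbb E_p\xi)^2-a+C(a^2+a\omega^2+\sigma^2\omega^2).\tag{C.3}$$

*Proof.* Let $\Lambda_A$ be the ratio of the $p$- and $q$-marginals of $(S_A,\xi,\eta)$. Then $\mathbb P\{W=w\mid S_A(w),Y(w)\}=1/(2\Lambda_A)$. Assumption 1 holds if $\Lambda_A$ is a function of $S_A$.

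This ratio never involves $\eta$. When a measured assessment is conclusive, $S_A$ reveals $\xi$. When none is conclusive, the ratio is $1-2a$ for $A_P$ and $1-2a\mathbb 1\{j_I=\theta_I\}$ for $A_j$. This proves Assumption 1.

The latent propensities lie in $[1/20,5/9]$. The sign $\eta$ gives $\operatorname{Var}(Y\mid W,S)\ge\sigma^2/2$. Every candidate is inconclusive with probability at most $1/2$, so

$$\operatorname{Var}_p\mu_A=\operatorname{Var}_p\xi-\mathbb E_p\operatorname{Var}(\xi\mid S_A)\ge1/2-\omega^2.$$

The other parts of Assumption 2 and the bound on cell probabilities are immediate.

Now take $A=A_\theta$ with balanced assignment. By (2), one quarter of its criterion equals

$$\operatorname{Var}_p\mu_A+\mathbb E_p\{\Lambda_A\operatorname{Var}(Y\mid S_A)\}.$$

We have $\Lambda_A=1-2a$ wherever $\operatorname{Var}(\xi\mid S_A)\ne0$. The last display is therefore

$$1-(\mathbb E_p\xi)^2-2a\,\mathbb E_p\operatorname{Var}(\xi\mid S_A)+\sigma^2(1-\zeta^2)\mathbb E_p\Lambda_A.$$

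Here $\mathbb E_p\operatorname{Var}(\xi\mid S_A)\ge(1/2-a)(1-\omega^2)$. Formula (C.2), which describes $q$ when $a=\beta=0$, gives $|\Lambda_A-1|\le C(a+\omega)$. Hence $\mathbb E_p\Lambda_A=1+\mathbb E_q(\Lambda_A-1)^2\le1+C(a^2+\omega^2)$, and (C.3) follows. □

### C.2 TWO PRIORS AND AN INFORMATION INEQUALITY

We bound the regret averaged over a prior. We may fix the procedure's random seed, including its assignment coins. The complete record $\mathcal D$ then takes finitely many values.

Let $\theta$ be uniform and independent of $\vartheta$. Let $\varpi(x)=\omega^{-1}\cos^2\{\pi x/(2\omega)\}$ on $[-\omega,\omega]$. For a small absolute constant $c_1$, we use one of two priors, each with a derivative $\partial$.

**Case S (arbitrary sequential procedures).** Set

$$a=c_1(d/n)^{1/2},\qquad\kappa=a/8,\qquad\omega^2=1/(\sigma\sqrt n).$$

Draw $\alpha\sim\varpi$, and put $\beta=\alpha_0=\alpha_{i,k}=\alpha$ and $\zeta=\sigma\alpha$. Let $\partial$ be differentiation in $\alpha$.

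**Case C (committing procedures).** Set

$$a=c_1(d/n)^{1/3},\qquad\kappa=1/4,\qquad\omega^2=(d/n)^{1/2}.$$

Draw the coordinates of $\vartheta$ independently from $\varpi$. Let $A_j$ be the set chosen after the pilot. If the procedure only ever measures $A_P$, regard all its units as pilot units and take $j=(1,\dots,1)$. With $\mathcal D$, and hence $j$, held fixed, let

$$\partial=2\partial_\beta+\partial_{\alpha_0}+\sum_i\partial_{\alpha_{i,3-j_i}}+\sigma\partial_\zeta.$$

For fixed $c_1$ and $\sigma$, both $a$ and $\omega$ tend to zero uniformly over $d\le n/(\log n)^5$. Also, $\kappa/(8d)\ge(\log n)^2/n$ for large $n$. By Lemma C.1, both priors are then supported on $\mathcal P_n$.

In both cases, (C.1) gives $\partial\tau=2(1+\sigma^2)$. For every unit measured on a set of cost one, (C.2) gives $\partial m_i=1$.

Let $f$ be the joint density of $\mathcal D$, $\theta$ and the free parameters, and put $J=-\partial^2\log f$. From now on, $\mathbb E$ includes the prior. The next lemma is the van Trees argument, arranged so that the direction may depend on the data.

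**Lemma C.2.** $\frac n4\mathbb E(\hat\tau-\tau)^2\ge2(1+\sigma^2)-\mathbb EJ/n$.

*Proof.* Fix $(\mathcal D,\theta)$, so that $\partial$ has constant coefficients. As a function of the free parameters, $f$ is smooth on the cube, and both $f$ and its gradient vanish on the boundary. Integration by parts gives

$$\int(\hat\tau-\tau)\,\partial f=2(1+\sigma^2)\int f,\qquad\int\partial^2f=0.$$

The second identity implies $\int(\partial\log f)^2f=\int Jf$. Summing over $(\mathcal D,\theta)$ and applying Cauchy–Schwarz gives $\mathbb E(\hat\tau-\tau)^2\ge4(1+\sigma^2)^2/\mathbb EJ$. Finally, use $x^2/y\ge2x-y$ for $y>0$. □

### C.3 THE INFORMATION AVAILABLE UNDER THE BUDGET

Let $U$ be the number of units measured on $A_P$. At most $n-4U$ other units are measured. Give a unit measured on $A_j$ the score $d^{-1}\sum_i\mathbb 1\{j_i=\theta_i\}$, and let $R$ be the total score. Put $\bar U=\mathbb EU/n$ and $\bar R=\mathbb ER/n\le1$.

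**Lemma C.3.** *For large $n$, in Case S,*

$$\frac{\mathbb EJ}n\le1+\sigma^2+\mathbb E\alpha^2+\kappa+a\bar R-\frac{\bar U}4+C\Big(\omega^4+a\omega^2+\sigma^2\omega^2+\frac1{n\omega^2}\Big).$$

*In Case C,*

$$\frac{\mathbb EJ}n\le1+\sigma^2+a\bar R-\frac{\bar U}4+C\sqrt{d/n}.$$

*Proof.* The likelihood is a product of factors $\ell$ that are affine in $\vartheta$. Each contributes $(\partial\ell/\ell)^2$ to $J$. The procedure's choices contribute nothing. We bound four kinds of contribution.

*The prior.* We have $-(\log\varpi)''\ge0$ and $\int-(\log\varpi)''\varpi=\pi^2/\omega^2$. The expected contribution is thus $\pi^2/\omega^2$ in Case S, and at most $4(2d+3)\pi^2/\omega^2$ in Case C.

*Units of cost one.* Given the past, the parameters and $I=i$, such a unit contributes $\nu_i/(1-m_i^2)$ in expectation. In Case C the direction has already been chosen when the unit is drawn. Since $m_i=\alpha$ in Case S, the expected total there is at most

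$$\mathbb E\,\frac{n/2-2U+aR}{1-\alpha^2}.$$

In Case C the same bound holds with $\omega$ in place of $\alpha$.

*Units measured on $A_P$.* In Case S each contributes at most $(1-\omega)^{-2}\le7/4$. In Case C, whatever direction is chosen later, a unit contributes at most $4(1-\omega)^{-2}$ if both assessments are conclusive. It contributes at most $(1-\omega)^{-2}$ if exactly one is conclusive, and zero otherwise. The first two events have probabilities $1/4+a/2$ and $1/2$. The mean of this upper bound is $(3/2+2a)(1-\omega)^{-2}\le7/4$. In both cases the expected total is at most $\frac74\mathbb EU$.

*Observational units.* The signs $\eta$ contribute at most $n\sigma^2/(1-\omega^2)$ in expectation. In Case S the signs $\xi$ contribute $n(1/2+\kappa)/(1-\alpha^2)$, given $\alpha$.

In Case C the units with $T_1=T_2=0$ contribute at most $n/\{4(1-\omega^2)\}$ in expectation. The remaining contribution is $\sum_iO_{i,3-j_i}$, where

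$$O_{i,k}=\sum_{\text{obs. units}}\frac{\mathbb 1\{I=i,\text{ only }T_k=1\}}{(1+\xi\alpha_{i,k})^2}.$$

Given $\vartheta$, the variable $O_{i,k}$ has mean at most $n/\{4d(1-\omega^2)\}$ and variance at most $Cn/d$. Therefore, however $j$ depends on the data,

$$\mathbb E\sum_iO_{i,3-j_i}\le\mathbb E\sum_i\max_kO_{i,k}\le\frac n{4(1-\omega^2)}+C\sqrt{nd}.$$

Add the four contributions and use $1\le(1-x^2)^{-1}\le1+x^2+2x^4$ for $|x|\le\omega$. In Case C, note that $\omega^2=d/(n\omega^2)=\sqrt{d/n}$. □

**Lemma C.4.** *If $c_1$ is a sufficiently small absolute constant, then in both cases $\bar U\le a$ implies $\bar R\le3/4$.*

*Proof.* Fix $i$ and change $\theta_i$, holding the other parameters fixed. The observational law does not change. For an experimental unit, only the at most seven cells with $I=i$ change probability, each by at most $Ca/d$.

These cells have probability at least $c/d$ under a set of cost one, and at least $c\kappa/d$ under $A_P$. Kullback–Leibler divergence is at most $\chi^2$ divergence. The divergence per unit is therefore at most $Ca^2/d$ and $Ca^2/(\kappa d)$, respectively.

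Let $v_i$ be the total variation distance between the laws of $(\vartheta,\theta_{-i},\mathcal D)$ given $\theta_i=1$ and given $\theta_i=2$. Apply the chain rule and Pinsker's inequality in both directions, and average the two bounds. In Case S this gives

$$v_i^2\le\frac{Ca^2n}d\Big(1+\frac{\bar U}\kappa\Big)\le Cc_1^2.$$

In Case C, the set $A_j$ is determined by the observational data and the pilot. Define $v_i$ from that part of the record only. The first term then disappears, and

$$v_i^2\le\frac{Ca^2n\bar U}{\kappa d}\le Cc_1^3.$$

Choose $c_1$ so that $v_i\le1/2$ in both cases. For each of the at most $n$ units, the probability that it is measured on a set $A_j$ with $j_i=\theta_i$ is at most $(1+v_i)/2\le3/4$. Averaging over $i$ and the units proves the claim. □

### C.4 COMPLETION OF THE PROOF

By Lemma C.4, either $\bar U>a$ or $\bar R\le3/4$. In both events,

$$a(1-\bar R)+\bar U/4\ge a/4.\tag{C.4}$$

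Let $\overline{\operatorname{Reg}}$ be the prior average of the regret. It is a lower bound for $\sup_{\mathcal P_n}\operatorname{Reg}_n$.

In Case S, we have $\mathbb E_p\xi=\alpha$. Combine (C.3) with Lemmas C.2 and C.3. The terms $\mathbb E\alpha^2$ cancel, leaving

$$\frac{\overline{\operatorname{Reg}}}4\ge a(1-\bar R)+\frac{\bar U}4-\kappa-C\Big(a^2+a\omega^2+\omega^4+\sigma^2\omega^2+\frac1{n\omega^2}\Big).$$

By (C.4) and the choices of $\kappa$ and $\omega$,

$$\frac{\overline{\operatorname{Reg}}}4\ge\frac a8-\frac{2C\sigma}{\sqrt n}-C\Big(a^2+\frac a{\sigma\sqrt n}+\frac1{\sigma^2n}\Big).$$

Since $a\ge c_1/\sqrt n$, we can fix an absolute $\sigma$ that makes the second term at most $a/32$. The last term is then $o(a)$, uniformly in $d$. Thus $\overline{\operatorname{Reg}}\ge a/4$ for large $n$.

In Case C, with the same $\sigma$, the same results give

$$\frac{\overline{\operatorname{Reg}}}4\ge\frac a4-C\big(a^2+\sqrt{d/n}\big).$$

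Here $a=c_1(d/n)^{1/3}$ and $d/n\to0$ uniformly, so again $\overline{\operatorname{Reg}}\ge a/4$ for large $n$.

Since $d\ge M/64$, both bounds of Theorem 3 follow with $L_0=\max\{20,2/\sigma^2\}$. When $M=32$ we have $d=1$, so $S_0$ is constant and the candidates are the two assessments and their union. □
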